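\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}[2]{\mathrm{vol}_{#1}(#2)}
\newtheorem{theorem}{Theorem}

\title{On the convex hull of the graph of a simple monomial:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Skipper and Speakman recently determined the convex hull of the graph of
$x_1x_2\cdots x_n$ over a nonnegative box having at most one positive lower
bound. We give short, self-contained proofs of: (i) their inequality
description, and (ii) their volume formula. On the unit cube the monomial
becomes a sum of two monomials, and two placements of arcs on a circle show
that this sum can be convexified term by term. The same argument handles two
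positive lower bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Spatial branch-and-bound replaces each product of variables in a model by a
convex relaxation of its graph over a box. The best such relaxation is the
convex hull. An inequality description makes the hull usable, and its volume
is a benchmark for other relaxations.

Following Lee, Skipper and Speakman \cite{LSS}, for $n\geq 2$ and
$0\leq a_i<b_i$ ($i=1,\ldots,n$), let
\[
C_n(\bm a,\bm b):=\conv\left\{(\bm x,y)\in\R^{n+1} ~:~
\bm a\leq\bm x\leq\bm b,~ y=x_1x_2\cdots x_n\right\},
\]
and write $C_n^k$ for this set when $a_1=\cdots=a_{n-k}=0$. The case $k=0$ is
classical. The main theorem of \cite{LSS} is a linear description of $C_n^1$.
It is proved there by linear-programming duality: an algorithm selects a
vertex for each objective function, and nine dual certificates cover the
possible outcomes. A separate argument, which dissects $C_n^1$ into pyramids,
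gives the volume. We know of no other proofs of these two results in the
literature.

Our observation is that the lower and upper boundaries of $C_n^1$ are weighted
sums of those of $C_{n-1}^0$ and $C_n^0$, once all three boxes are mapped to
unit cubes. In Section~\ref{sec:hull}, we prove this directly and read off the
inequalities. We use no duality, no case analysis on an objective function,
and no prior knowledge of the extreme points. In Section~\ref{sec:vol}, the
volume follows from one integral. In Section~\ref{sec:outlook}, we carry both
arguments over to $C_n^2$, which was left open in \cite{LSS}.

\medskip\noindent
{\bf Some closely related literature.}
For general boxes, the hull is known for $n=2$ \cite{McCormick} and $n=3$
(see \cite{MF} and the account in \cite{SL}). Formulations with auxiliary
variables, for products of continuous and binary variables, are in \cite{NSHB}.

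The tools that we use are not new. The bounds \eqref{eq:frechet} below, and
their sharpness for a single intersection of events, go back to Fr\'echet
\cite{Frechet}. Certifying membership in a convex hull by sets of prescribed
measure is Zuckerberg's method \cite{Zuckerberg}, which was simplified and
adapted to graphs of functions in \cite{GKRW}. Laying intervals end to end,
with wrap-around, is the device of systematic sampling \cite{Madow}; it is
used for convex-hull proofs in \cite{BS}.

There are also general results on term-by-term convexification. With
nonnegative coefficients, it gives the concave envelope of a multilinear
polynomial on the unit cube \cite{LNL,TRX}, and Crama \cite{Crama} related its
exactness to balanced matrices. The joint convex hull of two 0/1 monomials is
described in \cite{CRH}. After our change of variables, such results offer
other routes to the identity \eqref{eq:hull}, at the price of more machinery.
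Our proofs of Theorems~\ref{thm:hull} and~\ref{thm:vol} do not rely on any of
the works cited.

\medskip\noindent
{\bf Broader background literature on volumes.}
The comparison of relaxations by volume originates in \cite{LM} and is
surveyed in \cite{LSSsurvey}, where the volume of $C_n^0$ can be found. The
volume of $C_3^3$ was computed in \cite{SL}.

\medskip\noindent
{\bf Additional notation.}
As in \cite{LSS}, $N:=\{1,\ldots,n\}$, and subscripts delete elements, so that
$N_n=N\setminus\{n\}$ and $N_{1n}=N\setminus\{1,n\}$. We put
$\Pi:=\prod_{i\in N_n}b_i$ and $\gamma^+:=\max\{0,\gamma\}$. For nonempty
$I\subseteq N$ and $\bm z\in[0,1]^n$, let
\[
m_I(\bm z):=\prod_{i\in I}z_i\,,\qquad
\ell_I(\bm z):=\Bigl(1-\sum_{i\in I}(1-z_i)\Bigr)^{+},\qquad
u_I(\bm z):=\min_{i\in I}z_i\,.
\]

\section{Convex hull}\label{sec:hull}

Here we prove the main theorem of \cite{LSS}. The inequalities are theirs, in
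the same order, with $\Pi$ factored out. We allow $a_n=0$.

\begin{theorem}[{\cite[Thm.~1]{LSS}}]\label{thm:hull}
Let $n\geq 2$. A point $(\bm x,y)$ belongs to $C_n^1$ if and only if
\begin{align}
y&\geq a_n\Pi\Bigl(\sum_{i\in N_n}\frac{x_i}{b_i}-(n-2)\Bigr);\label{eq:1}\\
y&\geq b_n\Pi\Bigl(\sum_{i\in N}\frac{x_i}{b_i}-(n-1)\Bigr);\label{eq:2}\\
y&\leq \Pi\Bigl(a_n\frac{x_i}{b_i}+x_n-a_n\Bigr), & i&\in N_n\,;\label{eq:3}\\
y&\leq b_n\Pi\,\frac{x_i}{b_i}\,, & i&\in N_n\,;\label{eq:4}\\
y&\geq 0;\label{eq:5}\\
x_i&\leq b_i\,, & i&\in N;\label{eq:6}\\
x_n&\geq a_n\,.\label{eq:7}
\end{align}
\end{theorem}

\begin{proof}~
\paragraph{Outline.}
Let $d:=b_n-a_n$. The invertible affine substitution
\begin{equation}\label{eq:sub}
x_i=b_iz_i\quad(i\in N_n),\qquad x_n=a_n+dz_n\,,\qquad y=\Pi w
\end{equation}
identifies $C_n^1$ with the convex hull $K$ of the graph of
\[
f:=a_n\,m_{N_n}+d\,m_N
\]
over $[0,1]^n$. Put $L:=a_n\,\ell_{N_n}+d\,\ell_N$ and
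$U:=a_n\,u_{N_n}+d\,u_N$\,. We prove the two inclusions of
\begin{equation}\label{eq:hull}
K=\left\{(\bm z,w)~:~\bm z\in[0,1]^n,~L(\bm z)\leq w\leq U(\bm z)\right\},
\end{equation}
and then we write the right-hand side as a linear system.

\paragraph{Validity.}
For $\alpha,\beta\in[0,1]$, we have
$(\alpha+\beta-1)^+\leq\alpha\beta\leq\min\{\alpha,\beta\}$. By induction on
$|I|$,
\begin{equation}\label{eq:frechet}
\ell_I\leq m_I\leq u_I\quad\text{on }[0,1]^n,
\end{equation}
and so $L\leq f\leq U$. As $L$ is convex and $U$ is concave, the right-hand
side of \eqref{eq:hull} is a convex set containing the graph of $f$. Hence it
contains $K$.

\paragraph{Attainment.}
Fix $\bm z\in[0,1]^n$. On a circle of circumference $1$, place clockwise arcs
$A_1,\ldots,A_n$, where $A_i$ has length $1-z_i$. Pick a point of the circle
uniformly at random, and define $\bm v\in\{0,1\}^n$ by setting $v_i=0$ exactly
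when the point lies in $A_i$. Then $\E[\bm v]=\bm z$, so
\[
\bigl(\bm z,\E[f(\bm v)]\bigr)=\E\bigl[(\bm v,f(\bm v))\bigr]\in K,
\]
this being an average of finitely many points of the graph. Moreover,
$\E[m_I(\bm v)]$ is the length left uncovered by the arcs $A_i$\,, $i\in I$.
We use two placements.
\begin{itemize}
\item \emph{All arcs start at the same point.} The union of the arcs indexed
by $I$ is the longest of them, so the uncovered length is $u_I(\bm z)$. Thus
$\E[f(\bm v)]=U(\bm z)$.
\item \emph{Each arc $A_{i+1}$ starts where $A_i$ ends.} If $I$ consists of
consecutive indices, as $N_n$ and $N$ do, then its arcs form one clockwise
path of length $\sum_{i\in I}(1-z_i)$. The path covers that much of the
circle, or all of it if the length exceeds $1$, so the uncovered length is
$\ell_I(\bm z)$. Thus $\E[f(\bm v)]=L(\bm z)$.
\end{itemize}
So $K$ contains $(\bm z,L(\bm z))$ and $(\bm z,U(\bm z))$, and therefore the
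segment joining them. This proves \eqref{eq:hull}.

\paragraph{The linear system.}
For $\bm z\in[0,1]^n$, let $s:=\sum_{i\in N_n}z_i-(n-2)$ and $r:=s-(1-z_n)$.
Because $r>0$ forces $s>0$, and $u_N(\bm z)=\min\{z_n,u_{N_n}(\bm z)\}$, we
have
\begin{align*}
L(\bm z)&=a_ns^++dr^+=\max\{a_ns,~a_ns+dr,~0\},\\
U(\bm z)&=\min_{i\in N_n}\,\min\{a_nz_i+dz_n\,,~b_nz_i\}.
\end{align*}
Under \eqref{eq:sub}, $a_ns+dr=b_n(s-1)+x_n$\,. Hence $w\geq L(\bm z)$ is
\eqref{eq:1}, \eqref{eq:2}, \eqref{eq:5}, and $w\leq U(\bm z)$ is
\eqref{eq:3}, \eqref{eq:4}. Finally, $\bm z\in[0,1]^n$ is \eqref{eq:6},
\eqref{eq:7}, together with $x_i\geq0$ ($i\in N_n$), and these last
inequalities follow from \eqref{eq:4} and \eqref{eq:5}.
\end{proof}

\section{Volume}\label{sec:vol}

By \eqref{eq:hull}, the volume of $K$ is the integral of $U-L$, which we can
compute term by term.

\begin{theorem}[{\cite[Thm.~2]{LSS}}]\label{thm:vol}
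Let $n\geq2$. Then
\[
\vol{n+1}{C_n^1}=\frac{(b_n-a_n)\,\Pi^2}{(n+1)!}
\Bigl((n!-1)\,b_n+\bigl((n-1)!-n\bigr)\,a_n\Bigr).
\]
\end{theorem}

\begin{proof}
Let $|I|=k$ and $0<t<1$. In the coordinates indexed by $I$, the set
$\{u_I\geq t\}$ is a cube of side $1-t$, and $\{\ell_I\geq t\}$ is a corner
simplex of that cube, with volume $(1-t)^k/k!$. Integrating over $t$ gives
\begin{equation}\label{eq:gap}
g_k:=\int_{[0,1]^n}(u_I-\ell_I)
=\Bigl(1-\frac1{k!}\Bigr)\int_0^1(1-t)^k\,\mathrm{d}t=\frac{k!-1}{(k+1)!}\,.
\end{equation}
The substitution \eqref{eq:sub} has determinant $d\,\Pi^2$. Therefore
\[
\vol{n+1}{C_n^1}=d\,\Pi^2\,(a_ng_{n-1}+d\,g_n)
=d\,\Pi^2\bigl(b_ng_n+a_n(g_{n-1}-g_n)\bigr),
\]
and $(n+1)!\,(g_{n-1}-g_n)=(n+1)\bigl((n-1)!-1\bigr)-(n!-1)=(n-1)!-n$.
\end{proof}

\section{Outlook}\label{sec:outlook}

The proof of \eqref{eq:hull} used only that $f$ is a nonnegative combination
of monomials $m_I$ in which each $I$ consists of consecutive indices. This is
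enough to treat $C_n^2$, for which \cite[Sec.~4]{LSS} asks for an inequality
description and a volume formula.

Let $n\geq3$, and relabel the variables so that the two lower bounds that may
be positive are $a_1$ and $a_n$\,. Put $d_i:=b_i-a_i$ and
$\Pi':=\prod_{i\in N_{1n}}b_i$\,, and substitute $x_i=a_i+d_iz_i$ ($i\in N$)
and $y=\Pi'w$. The monomial becomes
\[
f=a_1a_n\,m_{N_{1n}}+d_1a_n\,m_{N_n}+a_1d_n\,m_{N_1}+d_1d_n\,m_N\,,
\]
and each of the four index sets is consecutive. So \eqref{eq:hull} describes
$C_n^2$, where $L$ and $U$ arise from $f$ by replacing each $m_I$ by $\ell_I$
and by $u_I$\,, respectively. Choosing one affine piece from each of the four
terms, in all possible ways, turns $L\leq w\leq U$ into linear inequalities.
By \eqref{eq:gap},
\[
\vol{n+1}{C_n^2}=d_1d_n\,(\Pi')^2
\bigl(a_1a_n\,g_{n-2}+(d_1a_n+a_1d_n)\,g_{n-1}+d_1d_n\,g_n\bigr).
\]

With three positive lower bounds, the term-by-term lower bound is no longer
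exact. Take $z_i=1/2$ for those three variables and $z_i=1$ for the rest. Each
term containing exactly two of the three has a positive coefficient and has
$\ell_I(\bm z)=0$. The hull is generated by the points of the graph over the
vertices of the cube \cite{Rikun}, so attaining $L(\bm z)$ would require three
pairwise disjoint events $\{v_i=1\}$, each of probability $1/2$. A description
of $C_n^3$ therefore needs further inequalities.

\end{document}
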